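# Cubic and quadratic lower bounds for continuous-discrete bilevel network problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gassner's continuous-discrete bilevel model, a leader pays to change the weights of a follower's network problem. For cuts, paths and assignments she found ten polynomially solvable variants, all with a bottleneck follower, and asked for efficient algorithms. We study these variants on graphs with $m$ edges and polynomially bounded integer data. Our main result is that her threshold method for the cut problem with sum-type cost and a bottleneck leader, which takes time $m^{3+o(1)}$, is optimal under the Strong Exponential Time Hypothesis (SETH). The corresponding path problem needs time $m^{5/2-o(1)}$ under the hyperclique hypothesis, and cubic time for combinatorial algorithms under the combinatorial clique hypothesis. The other eight variants are solvable in time $m^{2+o(1)}$. This is optimal under SETH or the $k$-cycle hypothesis, depending on the variant; two of these lower bounds require directed graphs.

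## 1 Introduction

A bilevel problem couples two optimization problems. A leader decides first, a follower answers optimally, and the leader is judged by both decisions. When the follower solves a network problem, there are two common ways to give the leader influence. In the first, the leader selects some of the edges; see Buchheim, Henke and Hommelsheim [4] for spanning trees and Henke and Wulf [10] for paths. In the second, studied by Gassner [9], the leader pays for continuous changes of the follower's weights.

Gassner classified the cut, path and assignment problems in which the modification cost and the evaluations of both players are sums or maxima. Ten of them are polynomially solvable [9, Tables 2 and 3]. Her algorithms enumerate the follower's bottleneck value, enumerate a second threshold where necessary, and solve a classical network problem for every choice. The design of efficient algorithms is the first open problem in her conclusion.

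We are not aware of published superlinear lower bounds for these problems. The closest results concern dynamic graphs. Dahlgaard [7] proved a quadratic bound on the total time of incremental maximum flow under SETH. Probst Gutenberg, Vassilevska Williams and Wein [14] and Saha, Vassilevska Williams, Xu and Ye [15] proved conditional quadratic bounds for incremental shortest paths. A sequence of insertions behaves like one moving threshold, and several of our quadratic bounds adapt these ideas. One threshold cannot give more than a quadratic bound, because each of its values can be handled in almost linear time.

Our purpose is to show that the costs of the leader's and the follower's thresholds multiply. For cuts we obtain a tight cubic bound under SETH, even in undirected graphs. For paths we build a small network that reads the digits of the follower's threshold. It yields the exponent $5/2$ under the hyperclique hypothesis, and the exponent $3$ for combinatorial algorithms under the combinatorial clique hypothesis. The index shift inside this network comes from Mulmuley and Shah's proof [13] of Carstensen's bound [5] for parametric shortest paths; see also Gajjar and Radhakrishnan [8].

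Section 2 states the model and the hypotheses. Section 3 contains the upper bounds and a general tool for the reductions. Section 4 treats cuts, and Section 5 treats paths and assignments. Table 1 collects the results.

## 2 Problem Formulation

Let $G=(V,E)$ be a graph or digraph with $m$ edges; parallel edges are allowed. The family $\mathcal F$ of feasible solutions consists of the $s$–$t$ cuts ($\pi_C$), the $s$–$t$ paths ($\pi_P$) or the perfect matchings of a bipartite graph ($\pi_A$). We assume $\mathcal F\neq\emptyset$ and $\emptyset\notin\mathcal F$.

Every edge has a cost coefficient $c_e\ge1$, a follower's weight $w_e\ge0$ and a leader's weight $\ell_e\ge0$. Throughout, these are integers bounded by a polynomial in $m$, and we list them as $(c_e,w_e,\ell_e)$. For $\oplus,\otimes\in\{\sum,\max\}$, the problem CDBP$(\pi,\oplus,\otimes)$ is

$$\min_{\delta\in\mathbb R^E,\;F\in\mathcal F}\ \bigoplus_{e\in E}c_e|\delta_e|+\bigotimes_{e\in F}\ell_e\qquad\text{s.t. } F\text{ minimizes }\max_{e\in F}(w_e+\delta_e)\text{ over }\mathcal F .$$

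This is CDBP $(\pi,\oplus,\otimes^\ell,\max)$ in the notation of [9]. Its optimal value is denoted by OPT. We write $x_+=\max\{x,0\}$ and $[n]=\{0,\dots,n-1\}$.

The hypotheses below refer to randomized algorithms on a word RAM.

- **SETH** [11]. For every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$.
- **Cycle hypothesis** [3, 12]. For every $\varepsilon>0$ there is a $k$ such that a directed $k$-cycle in a digraph with $m$ arcs cannot be detected in time $O(m^{2-\varepsilon})$.
- **Hyperclique hypothesis** [12]. For no $k>3$ and $\varepsilon>0$ can a $k$-clique in a 3-uniform hypergraph with $n$ vertices be detected in time $O(n^{k-\varepsilon})$.

For ordinary graphs the last statement fails because of fast matrix multiplication. The *combinatorial clique hypothesis* asserts it for algorithms that avoid such methods [1]. This class of algorithms is informal, so the precise content of the corresponding result is our reduction.

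In $k$-OV we are given $k$ lists of $N$ vectors from $\{0,1\}^d$. The task is to choose one vector from each list so that their coordinatewise product is zero. Under SETH this is impossible in time $N^{k-\varepsilon}\operatorname{poly}(d)$, for every $k\ge2$ and $\varepsilon>0$ [16].

A digraph is *layered* if its vertices are divided into consecutive layers and every arc leads to the next layer. If the first and last layers have the same index set, a *return path* is a path from some index in the first layer to the same index in the last. Under the cycle hypothesis, return paths cannot be detected in time $O(m^{2-\varepsilon})$. Indeed, colour the vertices of a digraph randomly with $\mathbb Z_k$ as in [2], keep the arcs that increase the colour by one, and split colour $0$ into a first and a last layer. Every return path gives a $k$-cycle, and a given $k$-cycle survives with probability at least $k^{-k}$.

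We finish with the decomposition on which the algorithms of [9, Section 3.3] rest. A *blocker* is an edge set that meets every member of $\mathcal F$. The blockers of cuts are the sets containing a path, and vice versa. Put

$$\operatorname{block}(z)=\min_{X\text{ blocker}}\ \bigoplus_{e\in X}c_e(z-w_e)_+ .$$

**Lemma 2.1** (Gassner [9]). *The least modification cost that makes a given $F\in\mathcal F$ optimal for the follower is*

$$\min_{z\in\mathbb R}\ \Big(\operatorname{block}(z)\oplus\bigoplus_{e\in F}c_e(w_e-z)_+\Big).$$

*Proof.* Suppose that $F$ is optimal with value $z$ after a modification. Then the edges of new weight at least $z$ form a blocker, and all edges of $F$ have new weight at most $z$. No edge contributes a positive term to both parts of the formula, so the formula is a lower bound.

Conversely, raise the edges of a blocker that lie below $z$ to $z$, and lower the edges of $F$ that lie above $z$ to $z$. Then every solution has value at least $z$, and $F$ has value at most $z$. □

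## 3 Algorithms and tools for general bilevel network problems

We use the fact that maximum flows and minimum cost flows with polynomially bounded integer data can be computed in time $m^{1+o(1)}$ [6]. Thus, for each of our three families, this time suffices to find a member of minimum total weight inside a given edge set, or to report that there is none. We refer to this operation as a *call*.

### 3.1 The cost composition is of bottleneck-type

Here [9, Theorem 3.5] enumerates $m^2$ values of $z$. One threshold per edge is enough. Define

$$\theta_{ef}=\frac{c_ec_f}{c_e+c_f}(w_e-w_f)_+,\qquad \tau_e=\max_{F\in\mathcal F}\min_{f\in F}\theta_{ef}.$$

For $\tau\ge0$, the inequality $\tau_e\le\tau$ holds if and only if the set

$$X_e(\tau)=\{f:\theta_{ef}\le\tau\}=\{f: w_f+\tau/c_f\ge w_e-\tau/c_e\}\tag{1}$$

is a blocker.

**Lemma 3.1.** *If $\oplus=\max$, then*

$$\mathrm{OPT}=\min_{F\in\mathcal F}\Big(\max_{e\in F}\tau_e+\bigotimes_{e\in F}\ell_e\Big).$$

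*If moreover $c\equiv1$ and $w$ vanishes on some member of $\mathcal F$, then $\tau_e=w_e/2$ for all $e$.*

*Proof.* By Lemma 2.1, a budget $\tau$ suffices for $F$ if and only if there is a $z\ge\max_{e\in F}(w_e-\tau/c_e)$ for which $\{f:w_f+\tau/c_f\ge z\}$ is a blocker. The smallest permitted $z$ is the best choice. The condition therefore says that $X_e(\tau)$ is a blocker for every $e\in F$. The second claim follows from the definition of $\tau_e$. □

**Corollary 3.2.** *CDBP$(\pi,\max,\otimes)$ is solvable in time $m^{2+o(1)}$ for $\pi\in\{\pi_C,\pi_P,\pi_A\}$ and both choices of $\otimes$.*

*Proof.* Each $\tau_e$ is found by binary search among the $m$ numbers $\theta_{ef}$, using $O(\log m)$ calls. Then, for each $e$, minimize the leader's evaluation inside $\{f:\tau_f\le\tau_e\}$. This takes one call for a sum and $O(\log m)$ calls for a maximum. □

### 3.2 The cost composition is of sum-type

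The first part of the next statement is Gassner's algorithm with present-day flow subroutines. The second part shows that our superquadratic bounds concern exact or highly accurate solutions.

**Proposition 3.3.** *Let $\pi\in\{\pi_C,\pi_P\}$. Then CDBP$(\pi,\sum,\sum)$ is solvable in time $m^{2+o(1)}$, and CDBP$(\pi,\sum,\max)$ in time $m^{3+o(1)}$. For $0<\varepsilon\le1$, the latter problem can be approximated within $1+\varepsilon$ in time $\varepsilon^{-2}m^{1+o(1)}$.*

*Proof.* For a fixed blocker and a fixed $F$, the cost in Lemma 2.1 is piecewise linear in $z$ and is minimized at one of the weights $w_e$. For each such $z$, one call gives $\operatorname{block}(z)$. If $\otimes=\sum$, one more call gives the best $F$. If $\otimes=\max$, we make one call for each of the $m$ possible bounds $y$ on the leader's weights.

For the approximation, let $b$ and $y$ range over $0$ and the $O(\varepsilon^{-1}\log m)$ relevant powers of $1+\varepsilon$. The function $\operatorname{block}$ is nondecreasing, so binary search finds the largest integer $z\le\max_e w_e$ with $\operatorname{block}(z)\le b$. Make one call for each resulting pair $(z,y)$.

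Let $(z^*,F^*)$ be optimal, with $z^*$ one of the weights. Round $\operatorname{block}(z^*)$ up to $b$ and $\max_{F^*}\ell$ up to $y$. Then $z\ge z^*$, so $F^*$ is admissible in this call and lowering its weights has not become more expensive. □

For paths only $m$ minimum cuts are needed. Hence Dijkstra's algorithm and a classical flow algorithm already solve CDBP$(\pi_P,\sum,\max)$ in time $O(m^3\log m)$.

In the reductions we replace the blocking term by a linear function.

**Lemma 3.4.** *Let $\pi\in\{\pi_C,\pi_P\}$, let $H$ be a graph or digraph with terminals $s,t$ and data $(c,w,\ell)$, and let $A,Z$ be positive integers. Put*

$$\Phi=\min_{z\in\{0,\dots,Z\}}\ \min_{F\in\mathcal F(H)}\Big(Az+\sum_{e\in F}c_e(w_e-z)_++\bigotimes_{e\in F}\ell_e\Big).$$

*By adding three edges one obtains an instance of CDBP$(\pi,\sum,\otimes)$ with $\mathrm{OPT}=\Phi+Z$.*

*Proof.* Let $L=Z+1+\sum_{e\in E(H)}(c_e(w_e+1)+\ell_e)$. The new edges $g_1,g_2,g_3$ have data $(A+1,0,L)$, $(L,Z,L)$ and $(1,Z,0)$. Introduce a new source $s^*$.

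- For cuts, let $g_1,g_2$ form a path from $s^*$ to $s$, and let $g_3$ lead from $s$ to $t$.
- For paths, let $g_1$ and $g_2$ both lead from $s^*$ to $t$, and let $g_3$ lead from $s^*$ to $s$.

In both cases every blocker contains $g_1$ and $g_2$, and $\{g_1,g_2,g_3\}$ is a blocker. Thus $\operatorname{block}(z)=(A+1)z_+$ for $z\le Z$, and $\operatorname{block}(z)\ge\operatorname{block}(Z)+L(z-Z)$ for $z\ge Z$.

A solution containing $g_1$ or $g_2$ costs at least $L$. The other solutions are the sets $F\cup\{g_3\}$ with $F\in\mathcal F(H)$, and they cost less than $L$ at $z=0$. For them, $z<0$ is no better than $z=0$. Since $L>\sum_{e\in E(H)}c_e$, also $z>Z$ is no better than $z=Z$. On $[0,Z]$, the blocking term and $g_3$ together contribute $Az+Z$. All breakpoints are integers, so an integer $z$ is optimal. □

## 4 Case study: The bilevel cut problem

We pass through a cut problem with three criteria. Every edge has labels $\alpha_e,\beta_e\in[N]$ and a positive integer capacity $\gamma_e$. For a given positive integer $A$, the task is to compute

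$$\mu=\min_{F\text{ cut}}\Big(A\max_{e\in F}\alpha_e+A\max_{e\in F}\beta_e+\gamma(F)\Big).\tag{2}$$

**Lemma 4.1.** *Problem (2) reduces in linear time to CDBP$(\pi_C,\sum,\max)$. If $\beta\equiv0$, it also reduces to CDBP$(\pi_C,\sum,\sum)$ and to CDBP$(\pi_C,\max,\sum)$. All numbers grow at most polynomially.*

*Proof.* Let $\Gamma=\gamma(E)$, $R=2AN+\Gamma$ and $W=2N\Gamma$, and note that $\mu\le R$. Replace each edge $e$ by two parallel edges with data $(\gamma_e,W,WA\beta_e)$ and $(WR,\alpha_e,0)$. Apply Lemma 3.4 with slope $WA$ and $Z=N$. The expression minimized in $\Phi$ is

$$WAz+(W-z)\gamma(F)+WR\sum_{e\in F}(\alpha_e-z)_++WA\max_{e\in F}\beta_e .$$

If $z<\max_F\alpha$, this is at least $WR\ge W\mu$. Otherwise it is at least $W\mu-N\Gamma=W\mu-W/2$. For an optimal cut of (2) and $z=\max_F\alpha$, it is at most $W\mu$. Hence $\mu=\lceil\Phi/W\rceil$.

If $\beta\equiv0$, all leader's weights in $H$ vanish, so the same argument applies to $\otimes=\sum$.

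For the last reduction, give $e$ the data $(1,2A\alpha_e,\gamma_e)$ and join a new source to $s$ by an edge with data $(1,0,R+1)$. Lemma 3.1 gives $\tau_e=A\alpha_e$, and therefore $\mathrm{OPT}=\mu$. □

**Theorem 4.2.** *Assume SETH and let $\varepsilon>0$. Then CDBP$(\pi_C,\sum,\max)$ cannot be solved in time $O(m^{3-\varepsilon})$. Moreover, CDBP$(\pi_C,\sum,\sum)$ and CDBP$(\pi_C,\max,\sum)$ cannot be solved in time $O(m^{2-\varepsilon})$. This holds for undirected graphs and for digraphs.*

*Proof.* Let $a(i),b(i),p(i)\in\{0,1\}^d$, $i\in[N]$, be an instance of 3-OV. We construct an undirected instance of (2) with $A=2dN$.

For $z,y\in[N]$, call a cut *$(z,y)$-admissible* if all its edges satisfy $\alpha_e\le z$ and $\beta_e\le y$. Its *value* is $A(z+y)+\gamma(F)$. Then $\mu$ is the least value over all $z,y$ and all admissible cuts.

*Links.* For $f:[N]\to\{0,1\}$, an *$\alpha$-staircase for $f$* is a path of $N$ edges whose $i$-th edge, $i\in[N]$, has

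$$\alpha=i,\qquad\beta=0,\qquad\gamma=N\,(N-i+f(i)).$$

These capacities do not increase with $i$. So the cheapest admissible way to separate the ends is to cut edge $z$. A $\beta$-staircase is defined with the two labels exchanged.

An *$(f,g)$-link* consists of an $\alpha$-staircase for $f$ and a $\beta$-staircase for $g$ with the same ends. If its inner vertices are placed optimally, a link costs nothing when its ends are on the same side. Otherwise it costs

$$N(2N-z-y)+N\big(f(z)+g(y)\big).\tag{3}$$

*Construction.* For every coordinate $j$ create vertices $u_j$ and $u_j'$ with the following links.

| vertex | link to $s$ | link to $t$ |
|---|---|---|
| $u_j$ | $(1,0)$ | $(a_j,b_j)$ |
| $u_j'$ | $(1-a_j,0)$ | $(0,1-b_j)$ |

For every $k\in[N]$ create a vertex $v_k$ and an edge $sv_k$. For each of the $Q$ pairs $(j,k)$ with $p_j(k)=1$, add a path $s,u_j,v_k,t$ of three new edges. All edges outside the links have $\alpha=\beta=0$ and $\gamma=1$. The graph has $\Theta(dN)$ edges.

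*The contribution of the links.* Fix $z$ and $y$, and call $j$ *bad* if $a_j(z)=b_j(y)=1$. Exactly one link at each of the $2d$ vertices $u_j,u'_j$ has its ends separated. Together with $A(z+y)$, the first terms of (3) therefore add up to $4dN^2$, independently of $z$ and $y$.

Now count the second terms of (3) in units of $N$, writing $a=a_j(z)$ and $b=b_j(y)$. The vertex $u_j$ contributes $a+b$ on the source side and $1$ on the sink side. The vertex $u_j'$ contributes $1-b$ or $1-a$. For all $a,b\in\{0,1\}$,

$$\min\{a+b,1\}+\min\{1-a,1-b\}=1 .$$

Hence every coordinate contributes at least one unit. If $j$ is not bad, one unit can be attained with $u_j$ on the source side. If $j$ is bad, one unit can be attained with $u_j$ on the sink side, while the source side costs at least two.

*The other edges.* The path $s,u_j,v_k,t$ is cut three times if $v_k$ is on the source side and $u_j$ is on the sink side. We then call it *violated*. Otherwise it is cut once.

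Put $\mu_0=4dN^2+dN+Q+N$. Every admissible cut with source side $S$ has value at least

$$\mu_0+N\cdot\#\{\text{bad }j:u_j\in S\}+2\cdot\#\{\text{violated paths}\}-\#\{k:v_k\in S\}.\tag{4}$$

Suppose that $\mu<\mu_0$. The last count in (4) is at most $N$, so $S$ contains no $u_j$ with $j$ bad. Furthermore, some $v_k\in S$ lies on no violated path. Every $j$ with $p_j(k)=1$ then has $u_j\in S$ and is not bad. Thus $a(z),b(y),p(k)$ have product zero.

Conversely, suppose that these three vectors have product zero. Among the vertices $u_j$ and $v_i$, put into $S$ exactly $v_k$ and those $u_j$ for which $j$ is not bad. Place all remaining vertices optimally. The value is $\mu_0-1$.

So $\mu$ decides the 3-OV instance, and Lemma 4.1 gives the cubic bound.

For the quadratic bounds, start from a 2-OV instance with lists $a$ and $p$. Let $b(0)$ be the all-ones vector and replace each $\beta$-staircase by its edge number $0$. Then $\beta\equiv0$, and the analysis applies with $y=0$. For digraphs, replace each edge in (2) by two opposite arcs. □

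In particular, neither of the two nested enumerations in Gassner's algorithm for CDBP$(\pi_C,\sum,\max)$ can be shortened by a polynomial factor unless SETH fails.

In the remaining cut variant, the hard part is the blocking problem.

**Theorem 4.3.** *Under the cycle hypothesis, CDBP$(\pi_C,\max,\max)$ on digraphs cannot be solved in time $O(m^{2-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* Take a layered digraph whose outer layers are indexed by $1,\dots,Y$. We may assume that some path joins these layers. Add a chain of arcs $e_1,\dots,e_Y$ from $s$ to a new vertex $s'$. For every index $j$, add an entry arc from $s'$ to vertex $j$ of the first layer and an exit arc from vertex $j$ of the last layer to $t$.

Let $T=3Y^4$, $b_i=\lceil2T/i\rceil$ and $z_i=T+\lfloor T/i^2\rfloor$. The data are:

- $(1,\ z_i+b_i,\ 2T-b_i)$ for $e_i$;
- $(j,\ T-\lfloor T/j^2\rfloor,\ 2T+1)$ for the entry and exit arcs of index $j$;
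- $(1,\ 2T,\ 2T+1)$ for the original arcs.

Each $\{e_i\}$ is a cut, and a cut with any arc outside the chain costs more than $2T$. By Lemma 3.1, $\mathrm{OPT}\le2T$ if and only if $\tau_{e_i}\le b_i$ for some $i$. By (1), this means that $X=\{f:w_f+b_i/c_f\ge z_i\}$ contains an $s$–$t$ path.

The original arcs lie in $X$ because $2T\ge z_i$. The chain arcs lie in $X$ because $T+b_i\ge z_i$. For an entry or exit arc $f$ of index $j$,

$$w_f+b_i/c_f=T+T/i^2-T(1/i-1/j)^2+\xi\qquad\text{with }0\le\xi<2 .$$

This is at least $z_i$ if $j=i$. If $j\ne i$, the subtracted term is at least $3$, so the result is less than $z_i$. Hence $X$ contains an $s$–$t$ path exactly when index $i$ has a return path. □

## 5 Case study: Bilevel path and assignment problems

### 5.1 Reading the digits of the follower's threshold

In Section 4, one vertex $u_j$ passed information about $z$ to all vertices $v_k$ at once. Paths cannot share a gadget in this way, since a path that enters it may leave along a different branch. We therefore need a gadget that is small enough to be copied into every branch.

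Fix $r\ge1$. Let $n\ge2$ and $q=4n$. The *code* of $\zeta=(\zeta_1,\dots,\zeta_r)\in[n]^r$ is $z=\sum_j\zeta_jq^{r-j}$. For a code $z$, put $\rho_j=\sum_{i\ge j}\zeta_iq^{j-i}$. Then

$$\rho_1=z/q^{r-1},\qquad\rho_j=q(\rho_{j-1}-\zeta_{j-1})\ \ (j\ge2),\qquad0\le\rho_j-\zeta_j<\tfrac14 .\tag{5}$$

An *affine network* is a layered digraph whose arc lengths are affine functions of $z$, of either sign. The vertices of its first layer are the *inputs*, and those of its last layer are the *outputs*.

**Lemma 5.1.** *Let $1\le j\le r$, $1\le B\le(r+1-j)n$ and $U\ge1$ be integers. Let $\lambda\in\mathbb Z$ and $g:[B]\times[n]\to\mathbb Z$ have absolute value at most $U$. There is an affine network with $O_r(n^2)$ arcs, and with inputs and outputs indexed by $[B]$, that has the following property. At every code $z$, the distance from input $x$ to output $x$ equals*

$$\kappa_{j,U}(z)+\lambda x\rho_j+g(x,\zeta_j),\tag{6}$$

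*and the distance from input $x$ to any other output is larger by at least $U$.*

*The function $\kappa_{j,U}$ and the number of layers do not depend on $B,\lambda,g$. All coefficients and all values of $\kappa_{j,U}$ lie in $q^{1-r}\mathbb Z$ and have absolute value $O_r(Un^{3j})$.*

*Proof.* We use induction on $j$. Let $\bar B=(r+1)n$ and $U'=100\bar Bn^2U$.

For an integer $\lambda'$ with $|\lambda'|\le24U$, we first construct a *$\lambda'$-multiplier* on $[B]$ or $[B+n]$. This is an affine network in which the distance from input $x$ to output $x$ is $\kappa'+\lambda'x\rho_j$, and every other output is farther away by at least $U'$.

If $j=1$, take a matching with lengths $\lambda'xz/q^{r-1}$, and let $\kappa'=0$. If $j>1$, then (5) gives

$$\lambda'x\rho_j=q\lambda'x\rho_{j-1}-q\lambda'x\zeta_{j-1}.$$

The coefficient $q\lambda'$ and the table $(x,b)\mapsto-q\lambda'xb$ are bounded by $U'$. So the induction hypothesis supplies the multiplier, with $\kappa'=\kappa_{j-1,U'}$.

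Now concatenate five stages:

1. a $(\lambda+12U)$-multiplier on $[B]$;
2. arcs $x\to x+b$ of length $6Ub^2+g(x,b)$, for $x\in[B]$ and $b\in[n]$;
3. a $(-24U)$-multiplier on $[B+n]$;
4. arcs $x'+b'\to x'$ of length $6Ub'^2$, for $x'\in[B]$ and $b'\in[n]$;
5. a $12U$-multiplier on $[B]$.

Consider the paths from input $x$ that leave each multiplier at the index at which they entered, and that use the shifts $b$ and $b'$. They end at output $x+b-b'$. The shortest of them has length

$$3\kappa'+\lambda x\rho_j+g(x,b)+6U\big(b(b-2\rho_j)+b'(b'-2\rho_j)\big).$$

For $b=b'=\zeta_j$ this equals (6), where

$$\kappa_{j,U}=3\kappa'+12U\zeta_j(\zeta_j-2\rho_j).\tag{7}$$

For an integer $b\ne\zeta_j$, (5) gives

$$b(b-2\rho_j)-\zeta_j(\zeta_j-2\rho_j)=(b-\zeta_j)^2-2(b-\zeta_j)(\rho_j-\zeta_j)\ge\tfrac12 .$$

Every other pair $(b,b')$ is therefore longer by at least $3U-2U=U$.

A path that changes its index in some multiplier has length at least $3\kappa'+U'-49U\bar Bn-U$. Since the last term of (7) is nonpositive, (6) is at most $3\kappa'+U\bar Bn+U$. The difference is again at least $U$. This proves the claim on distances.

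The network consists of three smaller networks and $2Bn$ further arcs, and $U'=O_r(n^3U)$. The remaining claims follow by induction. □

A *box* is a set $S_1\times\dots\times S_r\subseteq[n]^r$. In the *box problem* we are given a layered digraph with $M$ vertices and arcs in total, whose outer layers are indexed by $[Y]$. Every arc carries a box. The question is whether some return path has a point common to all its boxes.

**Lemma 5.2.** *The box problem reduces to CDBP$(\pi_P,\sum,\max)$ with $m=O_r(Mn^2+n^r)$ edges, in time $O_r(Mn^2+n^r)$. The graph may be taken directed or undirected. All numbers are $O_r(m^C)$ for an absolute constant $C$. If $Y=1$, the same holds for CDBP$(\pi_P,\sum,\sum)$.*

*Proof.* We may assume that some path joins the outer layers. Let $D$ be its number of arcs, and let $Z=q^r$.

Replace every arc by a series of $r$ networks from Lemma 5.1 with $B=U=1$ and $\lambda=0$. In the $j$-th network, let $g(0,b)$ be $0$ for $b\in S_j$ and $1$ otherwise. At a code $z$, the distance across the series is

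$$\kappa(z)+\#\{j:\zeta_j\notin S_j\},\qquad\text{where }\kappa=\sum_j\kappa_{j,1}.$$

For every $y\in[Y]$, add an arc from $s$ to input $y$ and an arc from output $y$ to a new vertex $t'$. Both have length $-y$ and leader's weight $2y$. All other leader's weights are zero. For a path through input $y$ and output $y'$, these two lengths and the leader's evaluation add up to $|y-y'|$.

Finally, for every code $z^*$ add an arc from $t'$ to $t$ of length

$$-D\kappa(z^*)+R|z-z^*| .$$

Here $R$ is an integer larger than $D\max|\kappa|$ plus the sum of the absolute values of all earlier lengths, for every $z\in[0,Z]$. By (7), each $\kappa(z^*)$ can be computed with $O_r(1)$ operations.

Consider length plus leader's evaluation, over all directed $s$–$t$ paths and all integers $z\in[0,Z]$. If $z$ differs from the code $z^*$ of the last arc, this quantity is positive. If $z=z^*$, the terms $\kappa$ cancel. The least value along a given path of the original digraph is then $|y-y'|$ plus the number of failed box conditions. So the overall minimum is zero for a yes-instance and positive otherwise.

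It remains to express the lengths as modification costs. Multiply all lengths and leader's weights by $q^{r-1}$. Since $|z-z^*|=(z-z^*)+2(z^*-z)_+$, each length is now $a+bz$ with integers $a,b$, plus a term $c(z^*-z)_+$ on the last arcs.

Let $\Gamma=1+\sum(|a|+|b|(Z+1))$, where the sum is over all arcs. Replace each arc by two edges in series that inherit its leader's weight. Their follower's weights are $Z$ and $Z+1$, and their cost coefficients are

$$c_1=\Gamma-a-b(Z+1)\ge1,\qquad c_2=\Gamma+a+bZ\ge1 .$$

For $0\le z\le Z$ we have

$$c_1(Z-z)+c_2(Z+1-z)=a+bz+\Gamma\,(2Z-2z+1).$$

The term $c(z^*-z)_+$ is supplied by a third edge in series, with data $(c,z^*,0)$.

Before this replacement, all directed $s$–$t$ paths had the same number $D^*$ of arcs. Apply Lemma 3.4 with $A=2\Gamma D^*$. Then $\Phi$ equals $\Gamma D^*(2Z+1)$ for a yes-instance and is larger otherwise.

If directions are ignored, every additional path traverses at least $D^*+2$ replaced arcs. Its value exceeds $\Gamma D^*(2Z+1)$ by the choice of $\Gamma$, so the conclusion is unchanged. If $Y=1$, all leader's weights in $H$ vanish, so $\otimes$ may also be the sum. The bound on the numbers follows from Lemma 5.1 and $m\ge n^r$. □

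### 5.2 Lower bounds for a cost composition of sum-type

The next proof arranges part of a clique around a cycle, following Lincoln, Vassilevska Williams and Williams [12]. The rest of the clique is stored in the follower's threshold.

**Theorem 5.3.** *Let $h\ge2$ and $0<\varepsilon\le1$. Suppose that CDBP$(\pi_P,\sum,\max)$, on undirected graphs or on digraphs, can be solved in time $O(m^{2+1/(h-1)-\varepsilon})$. Then, for infinitely many $k$, a $k$-clique in an $h$-uniform hypergraph with $n$ vertices can be detected in time $O(n^{k-1})$.*

*Consequently, the problem needs time $m^{5/2-o(1)}$ under the hyperclique hypothesis. Combinatorial algorithms need time $m^{3-o(1)}$ under the combinatorial clique hypothesis.*

*Proof.* For a positive integer $\sigma$, let $r=(h-1)\sigma$, $p=h\sigma$ and $k=p+r$. We look for a clique on vertices $x_0,\dots,x_{p-1},\zeta_1,\dots,\zeta_r\in[n]$, where the indices of $x$ are read modulo $p$.

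Take $p+1$ layers, each a copy of $[n]^r$. For every choice of values for a *window* $(x_i,\dots,x_{i+r})$, join $(x_i,\dots,x_{i+r-1})$ in layer $i$ to $(x_{i+1},\dots,x_{i+r})$ in layer $i+1$. Return paths correspond to cyclic sequences $x$.

Replace each arc by a series of tests, one for each set $I$ of $h$ variables taken from its window and from $\zeta_1,\dots,\zeta_r$. A test is a bundle of at most $n^h$ parallel arcs. It has one arc for each assignment to the $\zeta$-variables in $I$ under which the values of $I$ form a hyperedge. The box of that arc fixes these variables and leaves the others free.

Any $h$ positions on a cycle of length $h\sigma$ leave a gap of length at least $\sigma$. They therefore lie among $p-\sigma+1=r+1$ consecutive positions. It follows that every set of $h$ of the $k$ variables is tested on every return path. As a hyperedge has $h$ distinct vertices, the box problem has a solution exactly when there is a $k$-clique.

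We have $M=O(n^{r+1+h})$, so Lemma 5.2 gives $m=O(n^{r+h+3})$. Since $k/r=2+1/(h-1)\le3$, the exponent of $n$ in the total running time is at most

$$(r+h+3)(k/r-\varepsilon)\le k-\varepsilon r+3(h+3).$$

This is at most $k-1$ for all large $\sigma$. The two consequences are the cases $h=3$ and $h=2$. □

**Theorem 5.4.** *Under SETH, CDBP$(\pi_P,\sum,\sum)$ cannot be solved in time $O(m^{2-\varepsilon})$ for any $\varepsilon>0$, on undirected graphs or on digraphs.*

*Proof.* Consider a CNF formula with $K$ clauses and $\nu$ variables, where we may assume that $2r$ divides $\nu$. Divide half of the variables into $r$ equal blocks. Their assignments are the points of $[n]^r$, with $n^r=2^{\nu/2}$.

For every assignment to the other half, create a chain of $K$ bundles between a common input and a common output. Bundle $i$ has $r$ parallel arcs. The box of its $j$-th arc requires that clause $i$ is satisfied by block $j$ or by the assignment of the chain. This box problem has $Y=1$, and it has a solution exactly when the formula is satisfiable.

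Lemma 5.2 gives $m=O_r(Kn^{r+2})$. For $\varepsilon\le1$, an $O(m^{2-\varepsilon})$ algorithm would decide the formula in time $O_r(K^2\,2^{(1+2/r)(1-\varepsilon/2)\nu})$. For large $r$ this contradicts SETH. □

### 5.3 Lower bounds for a cost composition of bottleneck-type

These cases need only a static version of the idea used for dynamic shortest paths in [14].

**Theorem 5.5.** *Assume the cycle hypothesis and let $\varepsilon>0$. For both choices of $\otimes$, neither CDBP$(\pi_P,\max,\otimes)$ on digraphs nor CDBP$(\pi_A,\max,\otimes)$ can be solved in time $O(m^{2-\varepsilon})$, even if $c\equiv1$. For $\otimes=\sum$, the bound for paths also holds on undirected graphs.*

*Proof.* Take a layered digraph with outer layers indexed by $[Y]$. Let $\eta=1$ if $\otimes=\max$, and $\eta=2$ if $\otimes=\sum$. Give all arcs the data $(1,0,0)$. For each $y$, add arcs from $s$ to vertex $y$ of the first layer and from vertex $y$ of the last layer to $t$, both with data $(1,2\eta y,Y-y)$. Add an arc $st$ with data $(1,0,\eta Y+1)$.

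By Lemma 3.1, $\tau_e=w_e/2$. A path through the indices $y$ and $y'$ has objective value $\eta Y+|y-y'|$. Hence $\mathrm{OPT}=\eta Y$ if and only if there is a return path.

For assignments, split each vertex $v\ne s,t$ into $v^-$ and $v^+$, joined by an edge with data $(1,0,0)$. Write $s^+=s$ and $t^-=t$, and turn each arc $uv$ into an edge $u^+v^-$ with the same data. The digraph is acyclic, so perfect matchings correspond to $s$–$t$ paths. Lemma 3.1 gives them the same objective values as before.

For undirected paths and $\otimes=\sum$, let $D$ be the number of arcs on an $s$–$t$ path that passes through the layers in order. Add $3YD$ to the leader's weight of $st$, and $3Y$ to every other leader's weight. All previous values increase by $3YD$. A path that uses an arc backwards costs at least $3YD+6Y$ and is never optimal. □

Table 1 summarizes the exponents of $m$. The upper bounds are those of Section 3.

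| cost | leader | cut | path | assignment |
|---|---|---|---|---|
| $\sum$ | $\max$ | **3** (S) | between **5/2** (H) and **3** | NP-hard [9] |
| $\sum$ | $\sum$ | **2** (S) | **2** (S) | NP-hard [9] |
| $\max$ | $\sum$ | **2** (S) | **2** (C) | **2** (C) |
| $\max$ | $\max$ | **2** (C), digraphs | **2** (C), digraphs | **2** (C) |

*Table 1: Running-time exponents for a bottleneck follower. The lower bounds assume SETH (S), the cycle hypothesis (C) or the hyperclique hypothesis (H).*

## 6 Conclusion

Under the stated hypotheses, and with digraphs allowed, we have determined the exponent of nine of the ten polynomially solvable cut, path and assignment problems of [9]. For a bottleneck cost, the quadratic candidate set can be replaced by a linear one, and the resulting algorithms are optimal. For a sum-type cost, Gassner's enumeration is already optimal in three of the four cases, including the cubic cut problem.

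The tenth problem, CDBP$(\pi_P,\sum,\max)$, is settled only for combinatorial algorithms. For unrestricted algorithms a gap between $5/2$ and $3$ remains. We also leave open the exponents of the undirected cut and path problems in which all three compositions are maxima, and those of the polynomially solvable spanning tree problems.
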